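# Depth Replaces Coercivity: Approximation Results for Gradient Flow with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural tangent kernel (NTK) arguments give Sobolev approximation rates for trained deep networks if the kernel is coercive in a negative Sobolev norm. This excludes tanh, GELU and every other smooth activation with bounded derivatives. We show that depth can take the place of coercivity. Let the activation have unit Gaussian second moment and $\chi=\mathbb E\,\dot\sigma(z)^2>1$. Then gradient flow on all $L$ hidden layers approximates every target on the sphere as well as polynomials of degree $\chi^{L/2}$ do, up to a factor two and a finite width error. While the weights remain near their initial value, it does essentially no better. Depth logarithmic in the width therefore yields polynomial rates for Sobolev targets of every order.

## 1 Introduction

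Results that combine approximation with training bound the error of the network that an optimizer returns,
$$\|f_{\theta(t)}-f\|_{L_2(\mathbb S^{d-1})}\lesssim m^{-r},\qquad \|f\|_{H^\alpha(\mathbb S^{d-1})}\le1, \tag{1}$$
where $m$ is the width and $t$ is a large training time. Welper [19] proves such bounds for gradient flow, constant depth and $\alpha<1/2$. The main hypothesis is coercivity of the NTK, which means that its eigenvalues decay at most polynomially. This is hard to reconcile with the smoothness that the proof needs. ReLU is coercive but too rough, and the experiment in [19] suggests that GELU is not coercive. We ask:

*Can additional layers replace the coercivity assumption?*

The decay of the eigenvalues suggests a negative answer, since for smooth activations it is super-polynomial at every depth. However, the frequency at which the decay begins is multiplied by $\sqrt\chi$ in each layer. We prove that this frequency determines the error of the trained finite network. The initialization and scaling are those of [19], and the random initial function is not subtracted. For normalized tanh and a suitable $L\sim\log m$, we obtain (1) for every $\alpha>0$ and every
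$$r<\frac{\alpha}{2(\alpha+d-1)}.$$

At this depth a constant lost in every layer becomes a power of $m$. The proof therefore departs from the constant depth analysis as follows.

1. Coercivity is replaced by an eigenvalue bound up to the cutoff frequency $\chi^{L/2}$.
2. The initial network may oscillate at this frequency, so we do not bound the residual in Sobolev norms. Instead, we compare the covariance of the initial network with the NTK.
3. The error is reduced by the first layer, whose gradient is amplified by the layers above it.
4. Concentration is shown for square roots of kernels, which avoids losses at small eigenvalues.

The rates remain below the classical $m^{-\alpha/(d-1)}$, and we do not claim that they are optimal in $m$. The dependence on the depth is sharp, up to factors $m^\varepsilon$, on the time interval in Corollary 2.4. We prove no lower bounds for later times.

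**Paper Organization.** Section 2 states the results and Section 3 describes the spectrum of the NTK. Section 4 collects the main lemmas, which are proven in Section 5. Section 6 contains auxiliary operator inequalities.

**Literature Review.**

- *Approximation and optimization:* The closest results are [8, 19, 20]. The bounds in [22] cover smooth deep networks under source conditions relative to the NTK. For $C^\infty$ activations and fixed depth, these conditions do not cover any Sobolev ball. Polynomial rates for sigmoidal networks are shown in [12], with parallel subnetworks and a special initialization. The optimal rates in [7, 13] concern best approximation from the span of fixed neurons.
- *Kernel spectra:* At fixed depth, the decay is governed by the smoothness of the activation [5, 9], and for ReLU its order does not depend on the depth [5]. The condition $\chi>1$ is the chaotic phase of [17]. The branching process description of deep kernels is from [14], and exponential growth of their spectral moments is shown in [6]. Section 3 builds on these ideas.
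- *Depth and training:* On finite data sets, the chaotic NTK becomes nearly diagonal and well conditioned [1, 21]. That is the over-parametrized counterpart of our result. With a continuous loss, the width of the diagonal becomes the resolution of the method.
- *Techniques:* We adapt the comparison with a reference weight from [11], the layerwise Gaussian coupling from [4], and perturbation arguments from [2, 15].

## 2 Main Result

### 2.1 Notations

- $\|\cdot\|$ is the Euclidean norm, the operator norm, or the $L_2$ norm for the uniform probability measure on $\mathbb S^{d-1}$. $\|\cdot\|_F$ is the Frobenius or Hilbert–Schmidt norm. Kernels are identified with their integral operators.
- Constants $c$ and those in $\lesssim,\sim$ are independent of $m$ and $L$. The width $m$ is sufficiently large throughout.
- *High* probability means at least $1-m^{-c}$ for some $c>0$. *Overwhelming* probability means at least $1-m^{-p}$ for every fixed $p$.
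- $A\lessapprox B$ means $A\le m^\varepsilon B$ for every fixed $\varepsilon>0$. For random $A$, the stated probability refers to each $\varepsilon$ separately.

### 2.2 Setup

**Neural Networks.** Let $d\ge3$ and $1\le L\le c_0\log m$ for a fixed constant $c_0$. We consider
$$f^{\ell}=W^{\ell-1}h^{\ell-1},\qquad h^\ell=m^{-1/2}\sigma(f^\ell)\in\mathbb R^m,\qquad \ell=1,\dots,L,\qquad f_\theta=W^Lh^L .$$
The weights $\theta=(W^0,\dots,W^{L-1})$ are initialized i.i.d. $\mathcal N(0,1)$ and trained. The row $W^L$ is i.i.d. Rademacher and fixed.

The input is $h^0(x)=x$. If $\sigma$ is even or odd, the network has the same parity, and in this case we add a bias by $h^0(x)=(x,1)/\sqrt2$. The isometry $V$ of [19] is absorbed into $W^0$, which changes neither the initial law nor the flow.

**Activation Functions.** We assume that $\sigma\in C^\infty$, that each derivative of order at least one is bounded, and that $\mathbb E\sigma(z)^2=1$ for $z\sim\mathcal N(0,1)$. The last condition only fixes a multiplicative constant. Define
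$$\chi=\mathbb E\dot\sigma(z)^2,\qquad \nu=\mathbb E[z\sigma(z)\dot\sigma(z)],\qquad \omega=\max\{1,\sqrt\chi,|\nu|\},$$
$$k_\ell=\max\{1,\chi\}^{\ell/2},\qquad k=k_L,\qquad K=\omega^L,\qquad \delta=\frac{K^2k^{d-3}}{\sqrt m}.$$
Here $k$ is the resolution, $K\ge k$ bounds the amplification of perturbations, and $\delta$ is the finite width error. We always assume $\delta\le1$, so that $K\le m^{1/4}$.

By the Gaussian Poincaré inequality, every centered nonlinear activation has $\chi>1$. This includes normalized tanh and erf, for which $0\le z\sigma\dot\sigma\le\sigma^2$ and hence $K=k$. For normalized GELU, integration by parts gives $\chi=(2\sqrt3\pi+4)/(2\sqrt3\pi+3)>1$.

**Training.** The weights follow $\frac d{dt}\theta=-\nabla\frac12\|f_\theta-f\|^2$, with residual $\kappa(t)=f_{\theta(t)}-f$. The norm $\|\kappa(t)\|$ is non-increasing, and the energy identity gives
$$\|\theta(t)-\theta(0)\|^2\le t\|\kappa(0)\|^2/2. \tag{2}$$
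In particular, the flow exists for all times.

**Smoothness.** Let $\Pi_q$ be the projection onto spherical harmonics of degree at most $q$, and let $E_q(f)=\|f-\Pi_qf\|$. Then $E_q(f)\lesssim q^{-\alpha}\|f\|_{H^\alpha}$.

### 2.3 Result

Below, $L_0$ depends only on $\sigma$ and $d$.

**Theorem 2.1.** *Let $\varepsilon>0$ and assume $\chi>1$, $L\ge L_0$ and $\delta\le m^{-\varepsilon}$. With high probability, simultaneously for all $\|f\|\le1$ and $t>0$,*
$$\|\kappa(t)\|\le2E_k(f)+m^\varepsilon\left(\delta+\sqrt{k^{d-3}/t}\right).$$

Balancing the first two terms gives a bound of type (1).

**Corollary 2.2.** *Let $\chi>1$ and $\alpha>0$, and write $K=k^s$. Choose the largest $L$ with $\delta\le k^{-\alpha}$. With high probability, for all $\|f\|_{H^\alpha}\le1$ and $t\ge m$,*
$$\|\kappa(t)\|\lessapprox m^{-\frac{\alpha}{2(\alpha+d-3+2s)}}.$$

For tanh and erf we have $s=1$. For comparison, the exponent in [19] is at most $\frac14\frac{\alpha\gamma}{\beta(1+\gamma)-\alpha}$ with $\gamma<1-\alpha$. Since the NTK has finite trace, its coercivity order satisfies $\beta>(d-1)/2$, so that exponent is below $\frac\alpha{4(d-1)}$.

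The converse holds for every value of $\chi$.

**Theorem 2.3.** *Let $\varepsilon>0$ and $k^{d-3}\le R^2\le m^{1/2-\varepsilon}K^{-2}$. With high probability, all weights with $\|\theta-\theta(0)\|\le R$ satisfy*
$$E_{m^\varepsilon k}(f_\theta)\le m^{\varepsilon-1/2}K^2R^2.$$

**Corollary 2.4.** *Fix $\varepsilon>0$ and a target with $\|f\|\le1$ and $E_q(f)\sim q^{-\alpha}$ for $q\ge1$. The following hold with high probability.*

1. *If $\chi>1$, $L\ge L_0$ and $m^\varepsilon k^{d-3+2\alpha}\le t\le m^{1/2-\varepsilon}k^\alpha K^{-2}$, then*
$$m^{-\varepsilon}\chi^{-\alpha L/2}\le\|\kappa(t)\|\lesssim\chi^{-\alpha L/2}.$$
2. *If $L=o(\log m)$ or $\omega=1$, then $\|\kappa(t)\|\ge m^{-\varepsilon}$ for all $t\le m^{1/2-\varepsilon}$.*

The interval in the first item is nonempty as soon as $\delta\le m^{-2\varepsilon}k^{-\alpha}$, which covers essentially all depths up to that of Corollary 2.2. The second item shows that logarithmic depth is necessary for a polynomial rate on the stated time scale.

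## 3 Spectrum of the NTK

For standard Gaussians $u,v$ with correlation $\rho$, let $F(\rho)=\mathbb E\sigma(u)\sigma(v)$. By Mehler's formula, $F$ is a power series with non-negative coefficients and $F^{(j)}(\rho)=\mathbb E\sigma^{(j)}(u)\sigma^{(j)}(v)$. Thus $F(1)=1$, $F'(1)=\chi$, and all $F^{(j)}(1)$ are finite.

Let $F_0(\rho)=\rho$, or $F_0(\rho)=(1+\rho)/2$ if there is a bias, and let $F_\ell=F\circ F_{\ell-1}$. With $\rho=x^Ty$, the infinite width kernels [10] are
$$\Sigma^\ell=F_\ell(\rho),\qquad\dot\Sigma^\ell=F'(F_{\ell-1}(\rho)),\qquad\Theta=\sum_{\ell=0}^{L-1}\Sigma^\ell\prod_{j=\ell+1}^L\dot\Sigma^j, \tag{3}$$
where the products are pointwise. We write $\lambda_q(A)$ for the eigenvalue of such a kernel on harmonics of degree $q$. For any positive operator $A$, let $\tau_Q(A)^2=\operatorname{tr}((I-\Pi_Q)A)$.

**Lemma 3.1.**

1. *Fix $\varepsilon,p>0$. Then $\tau_Q(\Sigma^\ell),\tau_Q(\dot\Sigma^\ell)\le m^{-p}$ for $Q=m^\varepsilon k_\ell$, and $\tau_Q(\Theta)\le m^{-p}$ for $Q=m^\varepsilon k$.*
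2. *If $\chi>1$ and $L\ge L_0$, then $\lambda_q(\Theta)\gtrsim k^{3-d}$ for $0\le q\le k$.*
3. *For $q\ge1$, we have $\lambda_q(\Sigma^L)\le q^{-2}(\log m)^2\lambda_q(\Theta)+ce^{-(\log m)^2/2}$.*

*Proof.* The plane wave expansion gives
$$\lambda_q(e^{t\rho})=\Gamma(d/2)\sum_{j\ge0}\frac{(t/2)^{q+2j}}{j!\,\Gamma(q+j+d/2)}.$$
Let $S_n$ be the simple random walk. Comparing powers of $t$ yields
$$\lambda_q(\rho^n)=\frac{\Gamma(\frac d2)\Gamma(\frac{n+q}2+1)}{\Gamma(\frac{n+q+d}2)}\Pr[S_n=q]\sim(1+n)^{1-d/2}\Pr[S_n=q]. \tag{4}$$

1. Degree $q\ge1$ has multiplicity $\lesssim q^{d-2}$, and $\mathbb E|S_n|^{d-2+2j}\le c_jn^{d/2-1+j}$. Hence for every $j\ge1$ and all $a_n\ge0$,
$$\tau_Q\Big(\sum_na_n\rho^n\Big)^2\le c_jQ^{-2j}\sum_na_nn^j .$$
The last sum is controlled by the first $j$ derivatives at $\rho=1$. By the chain rule, $F_{\ell+1}^{(j)}(1)$ equals $\chi F_\ell^{(j)}(1)$ plus a fixed linear combination of products of lower derivatives of $F_\ell$, whose orders add up to $j$. Since powers of $L$ are $\lessapprox1$, induction over $j$ gives $F^{(j)}_\ell(1)\lessapprox k_\ell^{2j}$. The same bound follows for $\dot\Sigma^\ell$, and the product rule gives $k^{2j+2}$ for $\Theta$. Now choose $j$ large.

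2. The function $F_L$ is the probability generating function of an integer variable $Y\ge0$. The summand $\ell=0$ of $\Theta$ is $\rho F_L'(\rho)$ or $(1+\rho)F_L'(\rho)$. Therefore
$$\lambda_q(\Sigma^L)=\mathbb E\lambda_q(\rho^Y),\qquad\lambda_q(\Theta)\ge\mathbb E[Y\lambda_q(\rho^Y)]. \tag{5}$$
Consider the Galton–Watson process with offspring generating function $F$. The variable $Y$ is a sum of $Z$ independent variables with generating function $G$. With bias, $Z$ is the size of generation $L$ and $G=F_0$. Without bias, $Z$ is the size of generation $L-1$ and $G=F$. Our parity convention ensures $|G(-1)|<1$.

   Since $\mathbb EZ\sim k^2$ and $\mathbb EZ^2\lesssim k^4$, the Paley–Zygmund and Markov inequalities give $Z\sim k^2$ with probability $\gtrsim1$. Given such $Z$, Chebyshev's inequality yields $Y\sim k^2$ with probability $1-O(k^{-2})$, and the two parities of $Y$ have probabilities $\frac12(1\pm G(-1)^Z)$. Thus, for $L\ge L_0$, with probability $\gtrsim1$ we have both $Y\sim k^2$ and $Y\equiv q$ modulo $2$. For these values $n$ of $Y$, Stirling's formula gives $\Pr[S_n=q]\gtrsim1/k$. The claim follows from (4) and (5).

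3. Split the first expectation in (5) at $Y=q^2/(\log m)^2$. Above this value use the second part of (5). Below it use (4) and $\Pr[S_n\ge q]\le e^{-q^2/2n}$. ∎

## 4 Proof Overview

### 4.1 Preliminaries

**Empirical Kernels.** Let $J_\theta$ be the derivative of $\theta\mapsto f_\theta\in L_2$, and let $J_0=J_{\theta(0)}$. At initialization, define
$$\hat\Theta=J_0J_0^*,\qquad\hat\Sigma^\ell(x,y)=h^\ell(x)^Th^\ell(y),\qquad\hat{\dot\Sigma}^\ell(x,y)=\tfrac1m\dot\sigma(f^\ell(x))^T\dot\sigma(f^\ell(y)).$$

**Bures Distance.** A feature map of a positive trace class operator $A$ is a square integrable function $\phi$, with values in a separable Hilbert space, such that $A$ has kernel $\langle\phi(x),\phi(y)\rangle$. The function $\|\phi(x)\|$ is determined by $A$ almost everywhere. The Bures distance $\mathsf d(A,B)$ is the infimum of the $L_2$ distance between feature maps of $A$ and $B$ into a common space. It is a metric [16], and the Araki–Yamagami inequality [3] gives the second bound in
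$$\mathsf d(A,B)\le\|A^{1/2}-B^{1/2}\|_F\le\sqrt2\,\mathsf d(A,B). \tag{6}$$

### 4.2 Abstract Convergence Result

**Lemma 4.1.** *Assume that $\|J_\theta-J_0\|\le\eta$ whenever $\|\theta-\theta(0)\|\le3R$. Assume further that there is a vector $v$ with $\|v\|\le R$ and $\|\kappa(0)+J_0v\|+5\eta R\le\mathcal E$. Then*
$$\|\kappa(t)\|^2\le2\mathcal E^2+R^2/t\quad\text{for }t>0,\qquad\|\theta(t)-\theta(0)\|\le3R\quad\text{for }t\le R^2/\mathcal E^2.$$

The remaining lemmas provide $\eta$ and $v$.

### 4.3 Continuity of the Derivative

**Lemma 4.2.** *Let $K^2R^2\le m^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. With overwhelming probability, all $\|\theta-\theta(0)\|\le R$ satisfy $\|J_\theta-J_0\|\lessapprox K^2R/\sqrt m$.*

### 4.4 Concentration

**Lemma 4.3.** *We have*
$$\mathbb E\,\mathsf d(\hat\Sigma^L,\Sigma^L)^2\lessapprox\frac{K^2+k^{d-1}}m,\qquad\mathbb E\,\mathsf d(\hat\Theta,\Theta)^2\lessapprox\frac{K^2k^{d-1}}m.$$

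### 4.5 Reference Weights

**Lemma 4.4.** *Let $\chi>1$ and $L\ge L_0$. With high probability, for every $\|f\|\le1$ there is a vector $v$ with*
$$\|v\|^2\lessapprox k^{d-3},\qquad\|\kappa(0)+J_0v\|-E_k(f)\lessapprox\delta.$$

## 5 Proof of the Main Result

### 5.1 Proof of Lemma 4.1: Abstract Convergence

Let $w=\theta-\theta(0)-v$. As long as $\|w\|\le2R$, we have
$$\|\kappa-\kappa(0)-J_0(\theta-\theta(0))\|\le3\eta R,\qquad\|(J_\theta-J_0)w\|\le2\eta R.$$
Hence $\|J_\theta w-\kappa\|\le\mathcal E$ and
$$\tfrac d{dt}\|w\|^2=-2\langle\kappa,J_\theta w\rangle\le-2\|\kappa\|^2+2\mathcal E\|\kappa\|\le\mathcal E^2-\|\kappa\|^2.$$
Since $\|\kappa\|$ is non-increasing, integration gives $\|w(t)\|^2+t\|\kappa(t)\|^2\le R^2+t\mathcal E^2$. Thus $\|w\|<2R$ up to $T=R^2/\mathcal E^2$, and both claims hold on $(0,T]$. Afterwards, $\|\kappa(t)\|^2\le\|\kappa(T)\|^2\le2\mathcal E^2$. ∎

### 5.2 Bounds at Initialization

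Let $\hat W^\ell=W^\ell/\sqrt m$ and $D^\ell=\operatorname{diag}\dot\sigma(f^\ell(x))$. The Jacobian of $h^\ell$ with respect to $h^j$ is
$$N^{j,\ell}=D^\ell\hat W^{\ell-1}\cdots D^{j+1}\hat W^j,\qquad N^{j,j}=I.$$

We use standard concentration inequalities from [18]. In particular, $\max_\ell\|\hat W^\ell\|\le3$ with overwhelming probability. The layers, Jacobians and kernels, and their Lipschitz constants in $x$, are bounded by a fixed power of $m\prod_\ell(c+c\|\hat W^\ell\|)$. Because $L\lesssim\log m$, this quantity is polynomial in $m$ with overwhelming probability, and so is each of its moments. This has two consequences:

- Bounds that hold with overwhelming probability for fixed $x$ extend to all $x$, by a net of polynomial size.
- By Cauchy–Schwarz, the exceptional events contribute less than any power of $1/m$ to the expectations below. We omit these contributions.

**Lemma 5.1.** *With overwhelming probability, for all $x$ and $1\le j\le\ell\le L$:*

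1. *$|\|h^\ell\|-1|\lessapprox\omega^\ell/\sqrt m$ and $\hat{\dot\Sigma}^\ell(x,x)\le\chi+m^{-1/5}$.*
2. *$\|N^{j,\ell}\|\lessapprox\omega^{\ell-j}$.*
3. *The entries of $\hat W^\ell N^{j,\ell}$ have absolute value $\lessapprox\omega^{\ell-j}/\sqrt m$.*

*Proof.* Fix $x$.

1. The function $r\mapsto\mathbb E\sigma(\sqrt rz)^2$ is smooth near $r=1$, with value $1$ and derivative $\nu$. Let $e_\ell=|\|h^\ell\|^2-1|$. As long as $e_\ell\le m^{-1/5}$, Bernstein's inequality gives
$$e_{\ell+1}\le(\omega+cm^{-1/5})e_\ell+m^{-1/2}\log m.$$
Since $e_0=0$ and $K\le m^{1/4}$, induction yields $e_\ell\le2L\omega^\ell m^{-1/2}\log m$. The second claim follows from this bound and Hoeffding's inequality.

2. Fix a unit vector $v$ and set $v_\ell=N^{j,\ell}v$ and $p_\ell=v_\ell^Th^\ell$. Given the lower layers, $\|v_{\ell+1}\|^2$ and $p_{\ell+1}$ are averages of $m$ independent copies of
$$\dot\sigma(w^Th^\ell)^2(w^Tv_\ell)^2\qquad\text{and}\qquad(\sigma\dot\sigma)(w^Th^\ell)\,w^Tv_\ell,$$
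with $w$ standard Gaussian. Suppose $e_\ell\le m^{-1/5}$ and split $v_\ell$ into components parallel and orthogonal to $h^\ell$. The first mean is at most $(\chi+cm^{-1/5})\|v_\ell\|^2+cp_\ell^2$. The second is $\nu p_\ell+O(m^{-1/5}\|v_\ell\|)$.

   Let $\xi_\ell$ be the larger of the two absolute deviations from the mean, divided by $\|v_\ell\|^2$ and $\|v_\ell\|$, respectively. Set $\xi_\ell=0$ if $v_\ell=0$ or $e_\ell>m^{-1/5}$. The normalized summands are sub-exponential, so that conditionally $\mathbb Ee^{mu\xi_\ell}\le4e^{cmu^2}$ for small $u>0$. Choosing $u\sim L^{-1/2}$ gives $\sum_\ell\xi_\ell\lesssim\sqrt L$ with probability at least $1-e^{-3m}$.

   Now fix $\varepsilon>0$ and let $\Phi_\ell=\|v_\ell\|^2+Ap_\ell^2$, with $A=A(\varepsilon)$ so large that $c+A\nu^2\le(1+\varepsilon)A\omega^2$. On the event of the first item,
$$\Phi_{\ell+1}\le(1+\varepsilon)\,\omega^2e^{c_\varepsilon(\xi_\ell+m^{-1/5})}\Phi_\ell.$$
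A union bound over a $\frac12$-net of at most $5^m$ vectors $v$ yields $\|N^{j,\ell}\|^2\le\omega^{2(\ell-j)}(1+\varepsilon)^Le^{c_\varepsilon\sqrt L}$. This proves the claim because $L\lesssim\log m$.

3. The matrix $W^\ell$ has independent sub-gaussian entries and is independent of $N^{j,\ell}$. Apply Hoeffding's inequality and the second item. ∎

### 5.3 Proof of Lemma 4.2: Continuity

Fix $x$ and stack the pre-activations into $z=(f^1,\dots,f^L)$. Then
$$z=\mathcal W\sigma(z)+(W^0h^0,0,\dots,0),$$
where $\mathcal W$ has the blocks $\hat W^1,\dots,\hat W^{L-1}$ directly below the diagonal. Let $\mathcal D=\operatorname{diag}\dot\sigma(z)$, and let $\Omega$ multiply block $\ell$ by $\omega^{-\ell}$, so that $\Omega\mathcal W\Omega^{-1}=\mathcal W/\omega$. A bar denotes quantities at the perturbed weights. Note that $\|\bar{\mathcal W}-\mathcal W\|\le R/\sqrt m\le m^{-1/4}$.

*Stability.* The nonzero blocks of $\mathcal N=(I-\mathcal W\mathcal D/\omega)^{-1}\mathcal W/\omega$ are $\omega^{j-\ell-1}\hat W^\ell N^{j,\ell}$. By Lemma 5.1, $\|\mathcal N\|\lessapprox1$ and all its entries are $\lessapprox m^{-1/2}$. Let $\Delta$ be diagonal with $\|\Delta\|\lesssim1$ and $\|\Delta\|_F^2\lesssim m^{(1-\varepsilon)/2}$. Although $\mathcal N\Delta$ need not be small, its square is:
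$$\|(\mathcal N\Delta)^2\|\le\|\mathcal N\|\,\|\Delta\mathcal N\Delta\|_F\lessapprox m^{-1/2}\|\Delta\|_F^2\lesssim m^{-\varepsilon/2}.$$
Therefore
$$\big(I-\mathcal W(\mathcal D+\Delta)/\omega\big)^{-1}=\big(I-(\mathcal N\Delta)^2\big)^{-1}(I+\mathcal N\Delta)(I+\mathcal N\mathcal D)$$
has norm $\lessapprox1$. A Neumann series allows us to replace $\mathcal W$ by $\bar{\mathcal W}$, which gives
$$\big\|\Omega\big(I-\bar{\mathcal W}(\mathcal D+\Delta)\big)^{-1}\Omega^{-1}\big\|\lessapprox1. \tag{7}$$

*Forward pass.* Write $\sigma(\bar z)-\sigma(z)=(\mathcal D+\Delta)(\bar z-z)$ with $|\Delta_{ii}|\lesssim\min\{1,|\bar z_i-z_i|\}$. The vector $(I-\bar{\mathcal W}(\mathcal D+\Delta))(\bar z-z)$ has blocks $(\bar W^\ell-W^\ell)h^\ell$ and thus norm $\lesssim R$. If $\|\bar z-z\|^2\le m^{(1-\varepsilon)/2}$, then (7) improves this bound to
$$\|\bar z-z\|\lessapprox KR. \tag{8}$$
By continuity along the segment from $\theta(0)$ to the perturbed weights, (8) holds unconditionally.

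*Backward pass.* The gradient with respect to $W^\ell$ is $b^{\ell+1}(h^\ell)^T$, where $b=\mathcal D\beta$ and $\beta=\mathcal W^Tb+(0,\dots,0,(\hat W^L)^T)$. Since $\beta^j=(\hat W^LN^{j,L})^T$, Lemma 5.1 gives $\|\Omega^{-1}\beta\|_\infty\lessapprox K/\sqrt m$ and $\|\Omega^{-1}b\|\lessapprox K$. Subtracting the two recursions, we obtain
$$(I-\bar{\mathcal W}\bar{\mathcal D})^T(\bar b-b)=\bar{\mathcal D}(\bar{\mathcal W}-\mathcal W)^Tb+(\bar{\mathcal D}-\mathcal D)\beta.$$
By (8), we may apply the transpose of (7) with $\Delta=\bar{\mathcal D}-\mathcal D$. Hence
$$\|\bar b-b\|\le\|\Omega^{-1}(\bar b-b)\|\lessapprox\frac R{\sqrt m}K+KR\frac K{\sqrt m}.$$
Together with $\|\bar h^\ell-h^\ell\|\lessapprox KR/\sqrt m$, this shows that $\nabla_\theta f_\theta(x)$ changes by $\lessapprox K^2R/\sqrt m$, uniformly in $x$. The same bound follows for $J_\theta-J_0$. ∎

### 5.4 Proof of Lemma 4.3: Concentration

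*Step 1: Independent samples.* Let $G_1,\dots,G_m$ be independent centered Gaussian fields with covariance $\Sigma^{\ell-1}$, and let $\psi_i=\sigma(G_i)$. Then $A=\frac1m\sum_i\psi_i\otimes\psi_i$ has mean $\Sigma^\ell$.

Replace $\psi_i$ by zero if $\|\psi_i\|>\log m$. Since $\|\psi_i\|$ is sub-gaussian, this changes $A$ and its mean by less than any power of $1/m$ in mean square Bures distance. It does not increase $\tau_Q$. After the truncation,
$$\mathbb E\|(A-\mathbb EA)u\|^2\le m^{-1}(\log m)^2\langle u,\mathbb EA\,u\rangle.$$
Lemmas 6.1(3) and 3.1(1), with $Q=m^\varepsilon k_\ell$, now yield
$$\mathbb E\,\mathsf d(A,\Sigma^\ell)^2\lessapprox k_\ell^{d-1}/m. \tag{9}$$
The same holds for $\dot\sigma$ and $\dot\Sigma^\ell$.

*Step 2: Coupling.* Condition on $h^\ell$. The kernel of the normalized map $h^\ell(x)/\|h^\ell(x)\|$ is within Bures distance
$$r_\ell=\Big(\int(\|h^\ell(x)\|-1)^2dx\Big)^{1/2}$$
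of $\hat\Sigma^\ell$. Where $h^\ell(x)=0$, we use any fixed unit vector. Choose feature maps $\phi'$ of the normalized kernel and $\phi$ of $\Sigma^\ell$ that attain their Bures distance up to an arbitrarily small error.

Applying $m$ independent isonormal processes to both maps gives pairs of fields $(G_i',G_i)$. The fields $\|h^\ell(x)\|G_i'(x)$ have the conditional law of the $f_i^{\ell+1}(x)$, and the $G_i$ are as in Step 1. Both feature maps have unit length, and $1-F(\rho)\le\chi(1-\rho)$ on $[-1,1]$. Therefore
$$\mathbb E|\sigma(G_i'(x))-\sigma(G_i(x))|^2\le\chi\|\phi'(x)-\phi(x)\|^2 .$$
Let $d_\ell^2=\mathbb E\,\mathsf d(\hat\Sigma^\ell,\Sigma^\ell)^2$. The triangle inequality, the Lipschitz continuity of $\sigma$, Lemma 5.1(1) for $r_\ell$, and (9) give
$$d_{\ell+1}-\sqrt\chi\,d_\ell\lessapprox\big(\omega^\ell+k_\ell^{(d-1)/2}\big)/\sqrt m.$$
Since $d_0=0$ and $d\ge3$, summation yields
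$$d_\ell\lessapprox\big(K+k^{(d-1)/2}\big)/\sqrt m. \tag{10}$$
This is the first claim. Using the Lipschitz function $\dot\sigma$ in the last coupling step gives (10) for $\hat{\dot\Sigma}^\ell$ and $\dot\Sigma^\ell$ as well.

*Step 3: Products.* Define $\Theta_1$ by (3), with every factor replaced by its empirical version. Products and sums of kernels correspond to tensor products and direct sums of feature maps. By Lemma 5.1(1), every partial product in (3) has a feature map of length $\lesssim k$. Exchanging one factor at a time and using (10) gives
$$\mathbb E\,\mathsf d(\Theta_1,\Theta)^2\lessapprox k^2(K^2+k^{d-1})/m\lesssim K^2k^{d-1}/m. \tag{11}$$

*Step 4: The backward kernel.* Let $\Theta_2$ be the expectation of $\hat\Theta$ over the output signs $W^L$. With $M^{j,\ell}=N^{j,\ell}D^j$, define
$$B^{j,\ell}=M^{j,\ell}(x)M^{j,\ell}(y)^T,\qquad T^{j,\ell}=\tfrac1m\operatorname{tr}B^{j,\ell}.$$
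Then $\Theta_2=\sum_\ell\hat\Sigma^\ell T^{\ell+1,L}$ and $T^{j,j}=\hat{\dot\Sigma}^j$. Writing $B=B^{j,\ell}$ and $w_i$ for the rows of $W^\ell$, we have
$$T^{j,\ell+1}-\hat{\dot\Sigma}^{\ell+1}T^{j,\ell}=\frac1{m^2}\sum_{i=1}^m\dot\sigma(w_i^Th^\ell(x))\,\dot\sigma(w_i^Th^\ell(y))\,\big(w_i^TBw_i-\operatorname{tr}B\big).$$

Given the lower layers, the summands are independent with variance $\lesssim\|B\|_F^2\le m\|B\|^2$. The factors $\dot\sigma$ are bounded and depend only on a projection $Pw_i$ of rank at most two. Conditional on this projection, the bracket has mean $w_i^TPBPw_i-\operatorname{tr}(PB)$. Hence each summand has mean $O(\|B\|)$, and the right hand side has conditional root mean square $\lesssim\|B\|/m$. Iterating in $\ell$ with Lemma 5.1 gives
$$\mathbb E|\Theta_2(x,y)-\Theta_1(x,y)|^2\lessapprox K^4/m^2$$
for all $x,y$, including $x=y$. This controls both the trace and the Hilbert–Schmidt norm of the difference.

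Let $Q=m^\varepsilon k$. By (11) and Lemmas 3.1(1) and 6.1(1), we have $\mathbb E\tau_Q(\Theta_1)^2\lessapprox K^2k^{d-1}/m$. Since $\varepsilon$ is arbitrary, Lemma 6.1(2) shows that $\Theta_2$ also satisfies the final bound in (11), and so does $\mathbb E\tau_Q(\Theta_2)^2$.

*Step 5: The output signs.* Condition on $\theta(0)$ and let $a=(W^L)^T$. Then $\nabla_\theta f_\theta(x)=m^{-1/2}\mathcal M(x)a$ for a matrix with $\|\mathcal M(x)\|\lessapprox K$. For $u\in L_2$ and $\mathcal M_u=\int u(y)\mathcal M(y)\,dy$, we have
$$\hat\Theta u(x)=\tfrac1m\,a^T\mathcal M(x)^T\mathcal M_ua,\qquad\langle u,\Theta_2u\rangle=\tfrac1m\|\mathcal M_u\|_F^2.$$
A Rademacher quadratic form $a^TCa$ has variance at most $2\|C\|_F^2$. Hence
$$\mathbb E_a\|(\hat\Theta-\Theta_2)u\|^2\lessapprox\frac{K^2}m\langle u,\Theta_2u\rangle.$$
Lemma 6.1(3) and the triangle inequality complete the proof. ∎

### 5.5 Proof of Lemma 4.4: Reference Weights

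Polar decomposition of the map $a\mapsto a^Th^L$ gives $f_{\theta(0)}=(\hat\Sigma^L)^{1/2}\zeta$. Conditional on $\theta(0)$, the random function $\zeta$ is centered with covariance at most $I$.

Let $Q=m^\varepsilon k$ for a small $\varepsilon>0$. Let $P$ project onto the degrees $q\le Q$ with $\lambda_q(\Sigma^L)\ge m^{-2}$, and set $g=P(\Sigma^L)^{1/2}\zeta$. By Lemma 3.1(1), the omitted degrees carry trace $\lesssim1/m$. Thus (6) and Lemma 4.3 imply
$$\mathbb E\|f_{\theta(0)}-g\|^2\lessapprox(K^2+k^{d-1})/m\lesssim\delta^2.$$
By Lemma 3.1(2) for $q=0$ and Lemma 3.1(3) for $q\ge1$, the operator $\Theta$ is invertible on the range of $P$, and
$$\mathbb E\|\Theta^{-1/2}g\|^2\lessapprox k^{d-3}+\sum_{1\le q\le Q}q^{d-2}q^{-2}\lessapprox Q^{d-3}.$$
Lemma 3.1(2) also gives $\|\Theta^{-1/2}\Pi_kf\|^2\lesssim k^{d-3}$.

Let $u=\Theta^{-1/2}(\Pi_kf-g)$. By polar decomposition of $J_0$, there is a vector $v$ with $J_0v=\hat\Theta^{1/2}u$ and $\|v\|\le\|u\|$. Then
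$$\|\kappa(0)+J_0v\|\le E_k(f)+\|f_{\theta(0)}-g\|+\sqrt2\,\mathsf d(\hat\Theta,\Theta)\|u\|.$$
Apply Markov's inequality to $\|f_{\theta(0)}-g\|$, $\|\Theta^{-1/2}g\|$ and $\mathsf d(\hat\Theta,\Theta)$, none of which depends on $f$. The lemma follows because $\varepsilon$ is arbitrary and $Kk^{(d-1)/2}k^{(d-3)/2}/\sqrt m\le\delta$. ∎

### 5.6 Proof of the Theorems and Corollaries

*Proof of Theorem 2.1.* Let $R^2=m^{\varepsilon/4}k^{d-3}$. Since $\delta\le m^{-\varepsilon}$, Lemma 4.2 applies with radius $3R$ and gives $\eta R\lessapprox m^{\varepsilon/4}\delta$. With $v$ from Lemma 4.4, the assumptions of Lemma 4.1 hold for $\mathcal E=E_k(f)+m^{\varepsilon/2}\delta$. ∎

*Proof of Corollary 2.2.* The choice of $L$ gives $k^{\alpha+d-3+2s}\sim\sqrt m$. Hence $L\sim\log m$ and $k^{d-3+2\alpha}\le m$, so every term in Theorem 2.1 is $\lessapprox k^{-\alpha}$. ∎

*Proof of Theorem 2.3.* Let $Q=m^\varepsilon k$. Expanding at $\theta(0)$ with Lemma 4.2 gives
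$$E_Q(f_\theta)\lessapprox E_Q(f_{\theta(0)})+\tau_Q(\hat\Theta)R+K^2R^2/\sqrt m.$$
The mean of $E_Q(f_{\theta(0)})^2$ over $W^L$ is $\tau_Q(\hat\Sigma^L)^2$. By Lemmas 3.1(1), 4.3 and 6.1(1), with high probability the first two terms are
$$\lessapprox\big(K+k^{(d-1)/2}+Kk^{(d-1)/2}R\big)/\sqrt m\lesssim K^2R^2/\sqrt m.\qquad∎$$

*Proof of Corollary 2.4.* Both lower bounds use $\|\kappa\|\ge E_Q(f)-E_Q(f_\theta)$ with $Q=m^{\varepsilon'}k$ and a sufficiently small $\varepsilon'>0$.

1. If the time interval is nonempty, then $\delta\le m^{-2\varepsilon}k^{-\alpha}$, and Theorem 2.1 with $\varepsilon/2$ gives the upper bound. For the lower bound, let $R^2=m^{(1-\varepsilon)/2}k^{-\alpha}K^{-2}$, which is at least $m^\varepsilon k^{d-3}$. By Lemmas 4.2 and 4.4, Lemma 4.1 applies with $\mathcal E\sim k^{-\alpha}$. Since $t\le R^2/\mathcal E^2$, the weights have moved by at most $3R$. Theorem 2.3 with $\varepsilon'$ then gives
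$$\|\kappa(t)\|\ge\big(cm^{-\alpha\varepsilon'}-9m^{\varepsilon'-\varepsilon/2}\big)k^{-\alpha}\ge m^{-\varepsilon}k^{-\alpha}.$$

2. We may assume $\varepsilon<1/2$. Here $k\le K\lessapprox1$. By Lemma 5.1(1) and Markov's inequality, $\|\kappa(0)\|\lessapprox1$ with high probability. Thus (2) allows $R^2=m^{(1-\varepsilon)/2}$ in Theorem 2.3, which gives $\|\kappa(t)\|\ge m^{-2\alpha\varepsilon'}-m^{2\varepsilon'-\varepsilon/2}\ge m^{-\varepsilon}$. ∎

## 6 Technical Supplements

**Lemma 6.1.** *Let $A,B$ be positive trace class operators, and let $r\lesssim Q^{d-1}$ be the rank of $\Pi_Q$, where $Q\ge1$.*

1. *$\tau_Q(A)\le\tau_Q(B)+\mathsf d(A,B)$.*
2. *$\mathsf d(A,B)^2\lesssim\tau_Q(B)^2+|\operatorname{tr}(A-B)|+\sqrt r\,\|A-B\|_F$.*
3. *If $A$ is random with mean $B$ and $\mathbb E\|(A-B)u\|^2\le\mu\langle u,Bu\rangle$ for all $u$, then $\mathbb E\,\mathsf d(A,B)^2\lesssim\mu r+\tau_Q(B)^2$.*

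*Proof.* Feature maps correspond to factorizations $A=SS^*$, and $\tau_Q(A)=\|(I-\Pi_Q)S\|_F$. This proves the first item. It also shows that the compression $A'=\Pi_QA\Pi_Q$ satisfies $\mathsf d(A,A')\le\tau_Q(A)$, and likewise for $B$.

Let $(a_i,e_i)$ and $(b_j,e_j')$ be orthonormal eigensystems of $A'$ and $B'$ on the range of $\Pi_Q$. Set $c_{ij}=\langle e_i,e_j'\rangle^2$, so that $\sum_{ij}c_{ij}=r$. By (6),
$$\mathsf d(A',B')^2\le\sum_{ij}\big(\sqrt{a_i}-\sqrt{b_j}\big)^2c_{ij}.$$

For the second item, this sum is at most $\sum_{ij}|a_i-b_j|c_{ij}\le\sqrt r\,\|A-B\|_F$. In addition,
$$\tau_Q(A)^2\le\tau_Q(B)^2+|\operatorname{tr}(A-B)|+\sqrt r\,\|A-B\|_F,$$
and the triangle inequality gives the claim.

For the third item, fix $j$ and sum over $i$. If $b_j=0$, the sum equals $\langle e_j',Ae_j'\rangle$, which has mean zero. Otherwise it is at most
$$b_j^{-1}\sum_i(a_i-b_j)^2c_{ij}=b_j^{-1}\|(A'-B')e_j'\|^2,$$
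which has mean at most $\mu$. Summing over $j$ and using $\mathbb E\tau_Q(A)^2=\tau_Q(B)^2$ completes the proof. ∎

## References

[1] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.

[2] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[3] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Comm. Math. Phys. 81, 1981.

[4] A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. Machine Learning 113, 2024.

[5] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[6] S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541.

[7] Z. Fu, Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

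[8] R. Gentile, G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399.

[9] D. Holzmüller, M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429.

[10] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[11] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[12] M. Kohler, A. Krzyżak. Analysis of the rate of convergence of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2210.01443.

[13] J. Li, T. Mao, J. Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.

[14] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. J. Amer. Statist. Assoc. 117, 2022.

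[15] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

[16] V. Masarotto, V. Panaretos, Y. Zemel. Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. Sankhya A 81, 2019.

[17] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[19] G. Welper. Approximation results for gradient descent trained neural networks. arXiv:2309.04860.

[20] G. Welper. Approximation and gradient descent training with neural networks. arXiv:2405.11696.

[21] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

[22] J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
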